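\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\qed{\hfill\rule{.1in}{.1in}\medskip}

\begin{document}

\title{A Hajnal Inequality for the Discrete-Time Altafini Model\\ with Arbitrary Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With time-varying signs, the discrete-time Altafini model can fail to converge exponentially on a network where ordinary consensus is fast. This paper asks how much of the speed of consensus survives when nothing is assumed about the signs. It is shown that the signs can create at most one slow mode. Specifically, (1) one step of the model multiplies the area spanned by two opinion vectors by at most $(1-(2-\sqrt3)(1-\tau))^2$, where $\tau$ is the coefficient of ergodicity of the unsigned weights, and this factor is best possible for every $\tau\in[1/2,1]$; (2) if the unsigned process has finite mixing time $T$, then for all choices of signs, the transition matrix over $mT$ steps is within $\sqrt2(\sqrt3/2)^m$, in the infinity norm, of a matrix of rank at most one. The constants do not depend on the number of agents. When the self-weights are positive and the nonzero weights are bounded away from zero, the second result covers every repeatedly jointly rooted sequence of signed digraphs. An inequality for volumes of every dimension is also proved.
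\end{abstract}

\section{Introduction}

Much of the theory of linear consensus rests on an inequality associated with Dobrushin \cite{dobrushin} and Hajnal \cite{hajnal}. It says that a stochastic matrix $P$ multiplies the spread $\max_i x_i-\min_i x_i$ of a vector by at most $\tau(P)$, the largest total variation distance between two rows of $P$. The inequality requires no symmetry, does not involve the number of agents, and can be iterated along any sequence of matrices. It is therefore a standard tool for time-varying directed networks \cite{cma,ofir}.

In the model of Altafini \cite{altafini}, an agent may treat some of its neighbors as opponents, and it reverses the signs of their opinions before averaging. The spread can then increase. Under suitable strong connectivity assumptions, the opinions still come to agree in absolute value \cite{meng,lift,pmc,pc}, and some classes of rooted graphs are treated in \cite{xia}. For repeatedly jointly strongly connected graphs, Liu, Chen, Ba\c{s}ar, and Belabbas \cite{source} relate exponential convergence to two conditions on the signs: repeated joint structural balance, and repeated joint structural unbalance. They give a convergence rate in each case. They also point out that, unlike ordinary consensus, the model need not converge exponentially under their connectivity assumption, and they leave repeatedly jointly rooted graphs for future work.

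Their observation suggests comparing the model directly with the consensus process that has the same weights and no signs. If the signs are arbitrary, does anything still converge exponentially? How many slow modes can antagonism create? By how much can it slow down the others? We answer these questions by proving a signed form of Hajnal's inequality, in which the spread of one solution is replaced by the area spanned by two.

The usual tools do not give such an inequality. The lifting of Hendrickx \cite{lift}, on which \cite{source} is based, produces a consensus process on $2n$ states, but the mixing of that process depends on the signs, and it does not mix at all under structural balance. Coefficients of ergodicity for general matrices \cite{ipsen} are defined relative to a given vector or subspace, and here there need be no invariant direction. Cone contraction arguments \cite{sontag} need an invariant cone. For static undirected graphs, the higher eigenvalues of a signed Laplacian can be estimated through the Cheeger inequalities of Atay and Liu \cite{atay}, which rely on symmetry and time invariance. We know of no earlier bound that covers directed time-varying networks with arbitrary signs and has constants independent of the size of the network.

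Several of our ingredients are borrowed. Studying a linear system through the areas and volumes spanned by its solutions is the idea behind $k$-contraction \cite{muldowney,wu}. Identifying a vector with its negative in order to remove signs is the idea behind the projective metric in \cite{atay}. The use of the Cauchy--Schwarz inequality in John's position \cite{john} is familiar from proofs of the Kadec--Snobar theorem \cite{kadec}. In higher dimensions we also use a determinantal probability measure \cite{lyons} and the max-Doeblin coefficient \cite{makur}.

The paper makes three contributions. The first is the area inequality, with its optimal factor for $\tau=0$ and for $1/2\le\tau\le1$, together with a version for volumes. The second is exponential convergence of the transition matrices to rank at most one, for all signs, whenever the unsigned process has a finite mixing time. The worst-case time needed is within an absolute constant factor of that mixing time. The third is a description of the solutions when the unsigned process reaches consensus from every starting time: either they all tend to zero, or they all approach multiples of one solution.

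Section \ref{model} describes the model, and Section \ref{main} states the results. The proofs are in Section \ref{analysis}. Section \ref{discuss} shows that several natural strengthenings are false, and Section \ref{ending} concludes.

\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. A prime denotes transposition, $\one$ is the all-ones vector, and $e_i$ is the $i$th coordinate vector. For a matrix $M$, the absolute value $|M|$ and inequalities such as $|M|\le P$ are understood entrywise. A stochastic matrix is a nonnegative square matrix with unit row sums. The eigenvalues of $M$, counted with multiplicity, are ordered so that $|\lambda_1(M)|\ge|\lambda_2(M)|\ge\cdots$.

The symbol $\|\cdot\|$ denotes the infinity norm of a vector and the induced norm of a matrix. Other norms carry a subscript. We let
\[
d(M)=\min\{\|M-R\| : \operatorname{rank}R\le1\}.
\]
Clearly $d(M)\le\|M\|$.

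A digraph is {\em rooted} if some vertex has a directed path to every other vertex. A sequence of digraphs on $[n]$ is {\em repeatedly jointly rooted} if, after finitely many terms are discarded, it splits into consecutive blocks of equal length such that the union of each block is rooted. Signs play no part in these definitions.

\section{The Altafini Model with Arbitrary Signs}\label{model}

Let $n\ge2$, and let $P(1),P(2),\ldots$ be $n\times n$ stochastic matrices. A {\em signing} of this sequence is a sequence of real matrices $A(t)$ with nonnegative diagonals and $|A(t)|=P(t)$. Each signing defines an Altafini model
\begin{equation}\label{system}
x(t+1)=A(t)x(t),\qquad t\ge1.
\end{equation}
Its neighbor graph at time $t$ has an arc from $j$ to $i$ when $a_{ij}(t)\ne0$. The {\em unsigned process} is the system with matrices $P(t)$. The two transition matrices are
\[
\Phi(t,s)=A(t-1)\cdots A(s),\qquad \Psi(t,s)=P(t-1)\cdots P(s),
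\]
with $\Phi(s,s)=\Psi(s,s)=I$. By the triangle inequality,
\begin{equation}\label{dom}
|\Phi(t,s)|\le\Psi(t,s),\qquad \|\Phi(t,s)\|\le1.
\end{equation}
The following is the standing assumption of \cite{source}. We impose it only where we say so.

\begin{assumption}\label{assume}
All diagonal entries of the matrices $P(t)$ are positive, and all their nonzero entries are at least some fixed $\beta>0$.
\end{assumption}

\subsection{Coefficients of Ergodicity}

The coefficient of ergodicity of a stochastic matrix $P$ is
\[
\tau(P)=\frac12\max_{i,l}\sum_j|p_{ij}-p_{lj}|=1-\min_{i,l}\sum_j\min\{p_{ij},p_{lj}\}.
\]
For $k\in[n]$, we also define
\[
\ell_k(P)=\max_{J\subseteq[n],\ |J|=k}\ \sum_j\max_{i\in J}p_{ij}.
\]
This is the largest max-Doeblin coefficient \cite{makur} of $k$ rows of $P$. For any fixed $l\in J$, we have $\max_{i\in J}p_{ij}\le p_{lj}+\sum_{i\in J\setminus\{l\}}\max\{p_{ij}-p_{lj},0\}$, with equality if $k=2$. Summing over $j$ gives
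\begin{equation}\label{elltau}
\ell_k(P)\le1+(k-1)\tau(P),\qquad \ell_2(P)=1+\tau(P).
\end{equation}

The {\em mixing time} $T$ of the unsigned process is the least positive integer such that $\tau(\Psi(t+T,t))\le1/2$ for all $t\ge1$. We set $T=\infty$ if there is no such integer. The following fact is standard.

\begin{proposition}\label{known}
{\rm (See \cite{moreau,cma})}
Suppose that Assumption \ref{assume} holds and the neighbor graphs are repeatedly jointly rooted. Then there are $C>0$ and $\rho\in(0,1)$ such that $\tau(\Psi(t,s))\le C\rho^{t-s}$ for all $t\ge s\ge1$. In particular, $T<\infty$.
\end{proposition}

\section{Main Results}\label{main}

We first introduce the quantity that replaces the spread, and then turn to the behavior of system \eqref{system}.

\subsection{Contraction of Areas and Volumes}

Let the columns of $X\in\R^{n\times k}$ be $k$ opinion vectors, and let $f_1',\ldots,f_n'$ be its rows. Thus agent $i$ is represented by a point $f_i\in\R^k$. Define
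\[
V(X)=\inf\left\{|\det H| : H\in\R^{k\times k}\text{ invertible},\ \|H^{-1}f_i\|_2\le1\text{ for all }i\right\}.
\]
If $X$ has rank $k$, this is the volume of the smallest origin-centered ellipsoid containing the $n$ points, divided by the volume of the unit ball. Otherwise it is zero. When $k=2$, we call $V(X)$ the {\em area} spanned by the columns of $X$.

The definition gives $V(XR)=|\det R|\,V(X)$ for invertible $R$. Also, every $k\times k$ submatrix $X_J$ of $X$ satisfies
\begin{equation}\label{minor}
|\det X_J|\le V(X)\le\max_i\|f_i\|_2^k.
\end{equation}
The first bound follows from Hadamard's determinant inequality, and the second from taking $H$ to be a multiple of $I$.

Area extends the spread, since
\[
V([\,\one\ \ x\,])=\max_i x_i-\min_i x_i.
\]
For nonconstant $x$, the lower bound comes from \eqref{minor}, and the upper bound from taking the two extreme points $f_i$ as the columns of $H$. Hajnal's inequality thus says that $V(PX)\le\tau(P)V(X)$ when one of the two columns of $X$ is the consensus vector.

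Define
\[
g(\tau)=\min\left\{\tfrac{1}{\sqrt2}+(\sqrt3-\sqrt2)\tau,\ \ 1-(2-\sqrt3)(1-\tau)\right\}.
\]
This function is increasing, and it is linear on $[0,1/2]$ and on $[1/2,1]$, with
\[
g(0)=\tfrac1{\sqrt2},\qquad g(\tfrac12)=\tfrac{\sqrt3}{2},\qquad g(1)=1.
\]
It interpolates the concave function $\sqrt{(1+\tau)/2}$ at these three points, so $g(\tau)^2\le(1+\tau)/2$.

\begin{theorem}\label{area}
Suppose that $P$ is an $n\times n$ stochastic matrix and $A$ is a real matrix with $|A|\le P$. Then, for every $X\in\R^{n\times2}$,
\begin{equation}\label{hajnal}
V(AX)\le g(\tau(P))^2\,V(X).
\end{equation}
\end{theorem}

\begin{proposition}\label{sharp}
For each $\tau\in\{0\}\cup[1/2,1]$, there are a matrix $A$ with positive diagonal and a two-column matrix $X$ of rank two such that $|A|$ is stochastic, $\tau(|A|)=\tau$, and $V(AX)=g(\tau)^2V(X)$. For $\tau=0$ and $\tau=1/2$, one can take, respectively,
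\[
A_2=\frac12\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad
A_3=\frac12\begin{bmatrix}1&0&-1\\1&1&0\\0&1&1\end{bmatrix},
\]
and then $V(A^tX)=g(\tau)^{2t}V(X)$ for all $t\ge0$.
\end{proposition}

The matrix $A_3$ is an unbalanced signing of the weights in the three-agent example of \cite{source}. For $0<\tau<1/2$, we do not determine the optimal factor in \eqref{hajnal}.

The next theorem treats any number of opinion vectors.

\begin{theorem}\label{volume}
Suppose that $P$ is an $n\times n$ stochastic matrix and $A$ is a real matrix with $|A|\le P$. Then, for every $k\in[n]$ and $X\in\R^{n\times k}$,
\[
V(AX)\le\left(\frac{\ell_k(P)}{k}\right)^{k/2}V(X)
\le\left(\frac{1+(k-1)\tau(P)}{k}\right)^{k/2}V(X).
\]
\end{theorem}

\begin{remark}\rm
When $|A|=P$, the first bound identifies exactly when $A$ strictly contracts volumes. Indeed, if $\ell_k(P)=k$, then some $k$ rows $i_1,\ldots,i_k$ have disjoint supports. Put $f_j=\operatorname{sign}(a_{i_bj})e_b$ on the support of row $i_b$, and $f_j=0$ elsewhere. Then \eqref{minor} gives $V(AX)=V(X)=1$. At the other extreme, both bounds are attained when $k=n$ and $nA$ is a Hadamard matrix, since $V(X)=|\det X|$ for square $X$.
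\hfill$\Box$
\end{remark}

\subsection{Exponential Convergence}

Theorem \ref{area} only requires $|A|\le P$. By \eqref{dom}, it therefore applies to a block of steps as well as to a single step. For $t>s$, define
\[
\theta(t,s)=\min\ \prod_{h=1}^m g\big(\tau(\Psi(t_h,t_{h-1}))\big)^2,
\]
where the minimum is over all $m$ and all integer partitions $s=t_0<\cdots<t_m=t$. Put $\theta(s,s)=1$. This quantity depends only on the unsigned process, and it is nonincreasing in $t$. If $T<\infty$, then using blocks of length $T$ gives
\begin{equation}\label{theta}
\theta(t,s)\le(3/4)^{\lfloor(t-s)/T\rfloor}.
\end{equation}

\begin{theorem}\label{rankone}
For every sequence of stochastic matrices, every signing, and all $t\ge s\ge1$,
\[
\|\Phi(t,s)\|\ d(\Phi(t,s))\le2\,\theta(t,s).
\]
In particular, if $T<\infty$, then
\begin{equation}\label{exp}
d(\Phi(t,s))\le\sqrt2\left(\frac{\sqrt3}{2}\right)^{\lfloor(t-s)/T\rfloor}.
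\end{equation}
\end{theorem}

This is the sense in which there is at most one slow mode. After a few mixing times, the opinions depend on the initial state through a single linear functional, up to a small absolute error.

\begin{corollary}\label{rooted}
Suppose that Assumption \ref{assume} holds. Then there are $C>0$ and $\rho\in(0,1)$ such that $d(\Phi(t,s))\le C\rho^{t-s}$ for all signings and all $t\ge s\ge1$ if, and only if, the neighbor graphs are repeatedly jointly rooted.
\end{corollary}

The functional in Theorem \ref{rankone} may depend on $t$. The next theorem shows that it can be fixed, unless all opinions tend to zero.

\begin{theorem}\label{limit}
Suppose that $\tau(\Psi(t,s))\to0$ as $t\to\infty$ for every $s$. Then $\theta(t,1)\to0$. For each signing, the limit $\mu=\lim_{t\to\infty}\|\Phi(t,1)\|$ exists. If $\mu=0$, all solutions of \eqref{system} tend to zero. If $\mu>0$, there are a nonzero vector $c$ and a solution $v(t)$, with $\|v(1)\|=1$ and $\|v(t)\|\to\mu$, such that
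\[
\|\Phi(t,1)-v(t)c'\|\le\frac{4}{\mu}\,\theta(t,1),\qquad t\ge1.
\]
\end{theorem}

\begin{remark}\rm
Under Assumption \ref{assume}, Theorem \ref{limit} applies to every repeatedly jointly rooted sequence, and the error then decays exponentially by \eqref{theta}. In the structurally balanced case of \cite{source}, the transition matrix tends to $bc'$ for a fixed sign vector $b$. In general, $b$ must be replaced by a solution $v(t)$, which need not converge. For example, the system $x_1(t+1)=x_1(t)$, $x_2(t+1)=\frac12(x_2(t)+(-1)^tx_1(t))$ has the solution $(1,(-1)^{t+1}/3)'$. The theorem does not decide whether $\mu=0$ for a given signing.
\hfill$\Box$
\end{remark}

\subsection{Convergence Rate}

The mixing time is the correct time scale for every unsigned sequence. To state this, let $T^*$ be the least positive integer such that $d(\Phi(t+T^*,t))\le1/5$ for all $t$ and all signings, with $T^*=\infty$ if there is none.

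\begin{proposition}\label{time}
For every sequence of stochastic matrices, $T\le T^*\le14\,T$.
\end{proposition}

Every bound on $T$ therefore carries over to all signings. For example, suppose that each $P(t)$ is doubly stochastic with second singular value at most $\sigma<1$. Each row of $\Psi(t+m,t)$ is then within $\sqrt n\,\sigma^m$ of $\one'/n$ in the $1$-norm. Hence $T^*\le14\lceil\ln(2\sqrt n)/(1-\sigma)\rceil$.

We next consider the time-invariant case. For stochastic matrices, the classical bound is $1-|\lambda_2(P)|\ge1-\tau(P)$; see \cite{bauer,ipsen}. Its signed counterpart is as follows.

\begin{corollary}\label{eig}
Suppose that $P$ is an $n\times n$ stochastic matrix and $A$ is a real matrix with $|A|\le P$. Then
\[
|\lambda_1(A)\lambda_2(A)|\le g(\tau(P))^2,\qquad
\prod_{i=1}^k|\lambda_i(A)|\le\left(\frac{\ell_k(P)}k\right)^{k/2}\quad(k\in[n]).
\]
In particular,
\begin{equation}\label{gap}
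1-|\lambda_2(A)|\ge(2-\sqrt3)\,(1-\tau(P)),
\end{equation}
and the constant $2-\sqrt3$ cannot be increased.
\end{corollary}

\begin{remark}\rm
The base $\sqrt3/2$ in \eqref{exp} is also optimal. The constant sequence $A_3$ has $T=1$. Since $A_3$ is normal and has two eigenvalues of modulus $\sqrt3/2$, the second singular value of $A_3^t$ is $(\sqrt3/2)^t$. Thus $d(A_3^t)$ is at least a constant multiple of this number.
\hfill$\Box$
\end{remark}

\section{Analysis}\label{analysis}

The smallest ellipsoid after one step is determined by a few agents on its boundary. If two of them share a neighbor, they both use the same point $f_j$, possibly with different signs. Neither $f_j$ nor $-f_j$ can be aligned with two different lines, so some volume is lost. We now measure this loss.

\subsection{Geometric Results}

We use John's theorem for the symmetric convex hull of finitely many points. Put $N=k(k+1)/2$.

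\begin{lemma}\label{johnlemma}
{\rm (John \cite{john}; see also \cite{ball})}
Suppose that $Y\in\R^{n\times k}$ has rank $k$ and rows $y_1',\ldots,y_n'$. Then there is a symmetric positive definite $H$ with $\det H=V(Y)$ and $\|H^{-1}y_i\|_2\le1$ for all $i$. Moreover, there are indices $i_1,\ldots,i_N$, not necessarily distinct, and weights $w_1,\ldots,w_N\ge0$ such that each $u_b=H^{-1}y_{i_b}$ is a unit vector and
\begin{equation}\label{frame}
\sum_{b=1}^Nw_bu_bu_b'=I.
\end{equation}
Conversely, if all rows of $Y$ have Euclidean length at most one and some unit rows satisfy \eqref{frame} with nonnegative weights, then $V(Y)=1$.
\end{lemma}

The number $N$ comes from Carath\'eodory's theorem, because the symmetric $k\times k$ matrices of trace one form an affine space of dimension $N-1$. Taking traces in \eqref{frame} gives $\sum_bw_b=k$.

Given such a system of vectors and a nonempty set $S\subseteq[N]$, let
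\[
M_S=\sum_{b\in S}w_bu_bu_b',\qquad w(S)=\tr M_S=\sum_{b\in S}w_b,
\]
and let $r(S)$ be the largest eigenvalue of $M_S$. Both $M_S$ and $I-M_S$ are positive semidefinite, so
\begin{equation}\label{rbound}
0\le r(S)\le\min\{w(S),1\}.
\end{equation}

We also record how rows $i_1,\ldots,i_N$ of a stochastic matrix $P$ overlap. For $j\in[n]$ and $\xi\in[0,1]$, put $S_j(\xi)=\{b\in[N]:p_{i_bj}>\xi\}$. For nonempty $S\subseteq[N]$, define
\[
m_S=\sum_{j=1}^n\operatorname{length}\{\xi\in[0,1]:S_j(\xi)=S\}\ \ge0.
\]
For nonempty $J\subseteq[N]$, the set $S_j(\xi)$ contains $J$ exactly when $\xi<\min_{b\in J}p_{i_bj}$. It meets $J$ exactly when $\xi<\max_{b\in J}p_{i_bj}$. Hence
\begin{equation}\label{layers}
\sum_{S\supseteq J}m_S=\sum_j\min_{b\in J}p_{i_bj},\qquad
\sum_{S\cap J\ne\emptyset}m_S=\sum_j\max_{b\in J}p_{i_bj}.
\end{equation}
Taking $J$ to be a singleton, and then summing with the weights $w_b$, we obtain
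\begin{equation}\label{mass}
\sum_{S\ni b}m_S=1\quad(b\in[N]),\qquad \sum_Sm_Sw(S)=k.
\end{equation}

The next proposition is the step that removes the signs.

\begin{proposition}\label{key}
Suppose that $P$ is stochastic, $|A|\le P$, and $X\in\R^{n\times k}$ is such that $Y=AX$ has rank $k$. Choose $i_b$, $u_b$, and $w_b$ for $Y$ as in Lemma \ref{johnlemma}. Then
\[
k\left(\frac{V(AX)}{V(X)}\right)^{1/k}\le\sum_Sm_S\sqrt{w(S)\,r(S)}.
\]
\end{proposition}

{\bf Proof:}
Let $H$ be the matrix given by Lemma \ref{johnlemma} for $Y$. Since $X$ also has rank $k$, there is an invertible $G$ with $|\det G|=V(X)$ and $\|G^{-1}f_j\|_2\le1$ for all $j$. These properties persist when $G$ is multiplied on the right by an orthogonal matrix. By the polar decomposition, we may therefore assume that $K=G^{-1}H$ is symmetric positive definite. Put $z_j=G^{-1}f_j$. Then
\[
\det K=\frac{V(AX)}{V(X)},\qquad \|z_j\|_2\le1,\qquad Ku_b=G^{-1}y_{i_b}=\sum_ja_{i_bj}z_j.
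\]
By the arithmetic-geometric mean inequality, \eqref{frame}, and $|A|\le P$,
\begin{align*}
k(\det K)^{1/k}\le\tr K=\sum_bw_bu_b'Ku_b
&\le\sum_j\sum_bw_b\,p_{i_bj}\,|u_b'z_j|\\
&=\sum_j\int_0^1\sum_{b\in S_j(\xi)}w_b|u_b'z_j|\,d\xi.
\end{align*}
For each nonempty $S$, the Cauchy--Schwarz inequality gives
\[
\sum_{b\in S}w_b|u_b'z_j|\le\sqrt{w(S)\,z_j'M_Sz_j}\le\sqrt{w(S)\,r(S)}.
\]
Substituting this bound and using the definition of $m_S$ proves the proposition.
\qed

We also need to pass from areas to approximation by rank one. This takes one step of Gaussian elimination.

\begin{lemma}\label{pivot}
Suppose that $M\in\R^{n\times n}$ satisfies $V(MX)\le\theta V(X)$ for all $X\in\R^{n\times2}$. Let $\|z\|\le1$ and $v=Mz\ne0$. Choose $l$ with $|v_l|=\|v\|$, and put $c'=e_l'M/v_l$. Then
\[
\|M-vc'\|\le2\theta/\|v\|.
\]
\end{lemma}

{\bf Proof:}
Let $\|y\|\le1$ and $X=[\,z\ \ y\,]$. By \eqref{minor}, $V(X)\le2$, and so every $2\times2$ minor of $MX$ has modulus at most $2\theta$. Thus, for each $i$,
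\[
|v_l|\,\big|\big((M-vc')y\big)_i\big|=|v_l(My)_i-v_i(My)_l|\le2\theta.
\]
Maximizing over $i$ and $y$ gives the result.
\qed

\subsection{Proofs of Main Results}

{\bf Proof of Theorem \ref{area}:}
If $AX$ has rank less than two, then $V(AX)=0$. Otherwise, apply Proposition \ref{key} with $k=2$ and $N=3$. Define the loss
\[
L(S)=w(S)-\sqrt{w(S)\,r(S)}.
\]
By \eqref{mass}, the proposition becomes
\begin{equation}\label{loss}
2\sqrt{V(AX)/V(X)}\le2-\sum_Sm_SL(S).
\end{equation}

By \eqref{rbound}, we have $L(S)\ge0$ and $L(S)\ge w(S)-\sqrt{w(S)}$. Since $w([3])=2$, it follows that
\[
L([3])\ge2-\sqrt2.
\]
The weights $w(S)$ of the three two-element sets add up to $4$. Their square roots therefore add up to at most $\sqrt{12}$, and
\[
\sum_{|S|=2}L(S)\ge4-2\sqrt3.
\]

Put $\varepsilon=1-\tau(P)$ and $q=m_{[3]}$. For each two-element set $S$, the first identity in \eqref{layers} gives $m_S+q\ge\varepsilon$. This remains true if the two row indices coincide. Also, by \eqref{mass},
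\[
1\ge m_{\{1,2\}}+m_{\{1,3\}}+q\ge2\varepsilon-q,
\]
so $q\ge\max\{0,2\varepsilon-1\}$. Let $\gamma=2\sqrt3-2-\sqrt2$, which is positive. Discarding the singletons, we obtain
\begin{align*}
\sum_Sm_SL(S)&\ge(4-2\sqrt3)\max\{\varepsilon-q,0\}+(2-\sqrt2)q\\
&\ge(4-2\sqrt3)\varepsilon+\gamma q\\
&\ge(4-2\sqrt3)\varepsilon+\gamma\max\{0,2\varepsilon-1\}.
\end{align*}
The last expression is linear on $[0,1/2]$ and on $[1/2,1]$. Its values at $\varepsilon=0,1/2,1$ are $0$, $2-\sqrt3$, and $2-\sqrt2$. It therefore equals $2-2g(1-\varepsilon)$. Substitution in \eqref{loss} proves \eqref{hajnal}.
\qed

{\bf Proof of Proposition \ref{sharp}:}
For a given $n$, put $f_j=(\cos(j\pi/n),\sin(j\pi/n))'$, so that $f_0=-f_n$. Let $X$ have rows $f_1',\ldots,f_n'$.

For $n=2,3$, row $i$ of $A_nX$ is $(f_i+f_{i-1})'/2$. Hence $A_nX=\cos(\pi/(2n))XR$ for a rotation matrix $R$, and
\[
V(A_n^tX)=\cos^{2t}(\pi/(2n))\,V(X).
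\]
Since $\tau(|A_2|)=0$ and $\tau(|A_3|)=1/2$, this settles those two values. For $\tau=1$, take $A=I$.

For $1/2<\tau<1$, put $\varepsilon=1-\tau$ and $n=6$. Let rows $1$, $3$, and $5$ of $A$ be the rows of
\[
\begin{bmatrix}
1-2\varepsilon&\varepsilon&0&0&0&-\varepsilon\\
0&\varepsilon&1-2\varepsilon&\varepsilon&0&0\\
0&0&0&\varepsilon&1-2\varepsilon&\varepsilon
\end{bmatrix},
\]
and let rows $2$, $4$, and $6$ repeat rows $1$, $3$, and $5$, respectively. The diagonal of $A$ is positive, and $|A|$ is stochastic. Any two unequal rows of $|A|$ overlap in mass $\varepsilon$, so $\tau(|A|)=\tau$. For $i=1,3,5$, the $i$th point of $AX$ is
\[
(1-2\varepsilon)f_i+\varepsilon(f_{i-1}+f_{i+1})=(1-2\varepsilon+\sqrt3\,\varepsilon)f_i=g(\tau)f_i.
\]
Since $\frac23(f_1f_1'+f_3f_3'+f_5f_5')=I$, the converse in Lemma \ref{johnlemma} gives $V(X)=1$ and $V(AX)=g(\tau)^2$.
\qed

{\bf Proof of Theorem \ref{volume}:}
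We may assume that $AX$ has rank $k$. Proposition \ref{key}, the Cauchy--Schwarz inequality, and \eqref{mass} give
\[
k^2\left(\frac{V(AX)}{V(X)}\right)^{2/k}\le k\sum_Sm_S\,r(S).
\]
In view of \eqref{elltau}, it remains to prove that $\sum_Sm_S\,r(S)\le\ell_k(P)$.

For each $k$-element set $J\subseteq[N]$, put $\nu(J)=\det M_J\ge0$. By the Cauchy--Binet formula, for every $R\subseteq[N]$,
\[
\det\Big(\sum_{b\in R}w_bu_bu_b'\Big)=\sum_{J\subseteq R}\nu(J).
\]
Taking $R=[N]$ shows that $\sum_J\nu(J)=1$. The eigenvalues of $I-M_S$ lie in $[0,1]$, and one of them is $1-r(S)$. Taking $R=[N]\setminus S$ therefore gives
\[
1-r(S)\ge\det(I-M_S)=\sum_{J:\,J\cap S=\emptyset}\nu(J).
\]
Thus $r(S)\le\sum_{J:\,J\cap S\ne\emptyset}\nu(J)$. By the second identity in \eqref{layers},
\[
\sum_Sm_S\,r(S)\le\sum_J\nu(J)\sum_{S:\,S\cap J\ne\emptyset}m_S
=\sum_J\nu(J)\sum_j\max_{b\in J}p_{i_bj}\le\ell_k(P).
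\]
The last step holds because each $J$ involves at most $k$ distinct rows of $P$.
\qed

{\bf Proof of Theorem \ref{rankone}:}
By \eqref{dom}, Theorem \ref{area} applies to each block of any partition of the interval from $s$ to $t$. Hence
\begin{equation}\label{iterate}
V(\Phi(t,s)X)\le\theta(t,s)V(X),\qquad X\in\R^{n\times2}.
\end{equation}
If $\Phi(t,s)=0$, there is nothing to prove. Otherwise, choose $z$ with $\|z\|=1$ and $\|\Phi(t,s)z\|=\|\Phi(t,s)\|$. Lemma \ref{pivot} then gives the first assertion. Since $d(\Phi(t,s))\le\|\Phi(t,s)\|$, it follows that $d(\Phi(t,s))^2\le2\theta(t,s)$. Together with \eqref{theta}, this proves \eqref{exp}.
\qed

{\bf Proof of Theorem \ref{limit}:}
By hypothesis, there are times $1=t_0<t_1<\cdots$ with $\tau(\Psi(t_h,t_{h-1}))\le1/2$ for all $h$. Thus $\theta_t:=\theta(t,1)\to0$.

We have $\|\Phi(t,1)\|=\max_z\|\Phi(t,1)z\|$, where $z$ ranges over the finite set $\{-1,1\}^n$. Each $\|\Phi(t,1)z\|$ is nonincreasing in $t$. Hence $\mu$ exists, and for some such $z$ the solution $v(t)=\Phi(t,1)z$ satisfies $\|v(t)\|\downarrow\mu$. The case $\mu=0$ is immediate, so assume that $\mu>0$.

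Choose $l(t)$ with $|v_{l(t)}(t)|=\|v(t)\|$, and put $c_t'=e_{l(t)}'\Phi(t,1)/v_{l(t)}(t)$. By \eqref{iterate} and Lemma \ref{pivot},
\[
\|\Phi(t,1)-v(t)c_t'\|\le2\theta_t/\|v(t)\|.
\]
For $u\ge t$, multiplication on the left by $\Phi(u,t)$ gives the same bound for $\|\Phi(u,1)-v(u)c_t'\|$. Row $l(u)$ of this matrix is $v_{l(u)}(u)(c_u-c_t)'$. Therefore
\[
\|c_u-c_t\|_1\le\frac{2\theta_t}{\mu\|v(t)\|}\le\frac{2\theta_t}{\mu^2}.
\]
Thus $c_t$ converges to a vector $c$. This vector is nonzero, since $c_t'z=1$ for all $t$. Finally,
\[
\|\Phi(t,1)-v(t)c'\|\le\frac{2\theta_t}{\|v(t)\|}+\|v(t)\|\,\|c-c_t\|_1\le\frac{4\theta_t}{\mu},
\]
as required.
\qed

{\bf Proof of Proposition \ref{time}:}
The upper bound follows from \eqref{exp}, because $2(3/4)^{14}<1/25$.

For the lower bound, note that the unsigned process is itself a signing. It is thus enough to show that a stochastic matrix $P$ with $\eta=d(P)\le1/5$ has $\tau(P)\le1/2$. Choose $v$ and $c$ with $\|P-vc'\|=\eta$. Since $P\one=\one$, we have $|1-v_i\,c'\one|\le\eta$ for all $i$. Hence $c'\one\ne0$, and after rescaling we may assume that $c'\one=1$. Then $|v_i-1|\le\eta$ and
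\[
(1-\eta)\|c\|_1\le\|vc'\|\le1+\eta.
\]
Any two rows of $P$ therefore differ in the $1$-norm by at most $2\eta+2\eta\|c\|_1\le4\eta/(1-\eta)\le1$. This gives $\tau(P)\le1/2$.
\qed

{\bf Proof of Corollary \ref{rooted}:}
Sufficiency follows from Proposition \ref{known} and \eqref{exp}. Conversely, the exponential bound gives $T^*<\infty$, so $T<\infty$ by Proposition \ref{time}. Suppose that the union of the graphs at times $t,\ldots,t+T-1$ is not rooted. Then it has two disjoint nonempty vertex sets, neither of which receives an arc from outside itself. The rows of $\Psi(t+T,t)$ indexed by either set are supported in that set. Thus $\tau(\Psi(t+T,t))=1$, which contradicts the definition of $T$.
\qed

{\bf Proof of Corollary \ref{eig}:}
Suppose that $V(AX)\le\kappa V(X)$ for all $X\in\R^{n\times k}$. If $X$ consists of $k$ distinct columns of $I$, then $V(X)=1$. By \eqref{minor}, every $k\times k$ minor of $A^t$ thus has modulus at most $\kappa^t$. These minors are the entries of the $t$th power of the $k$th multiplicative compound of $A$. The spectral radius of that compound is $|\lambda_1(A)\cdots\lambda_k(A)|$, which is therefore at most $\kappa$.

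Theorems \ref{area} and \ref{volume} now give the two product bounds. The first implies $|\lambda_2(A)|\le g(\tau(P))$, and hence \eqref{gap}. By the proof of Proposition \ref{sharp}, the matrix $A_3$ acts on a plane as $\sqrt3/2$ times a rotation, and $\tau(|A_3|)=1/2$. It therefore attains equality in \eqref{gap}.
\qed

\section{Discussions}\label{discuss}

We close the analysis with three limits on what the unsigned process can control.

First, the one exceptional mode can be slow, even in a time-invariant unbalanced network. For $n\ge3$, let $A=\frac1n\one\one'-\frac2ne_1e_2'$. Its graph is complete and has one negative arc, and $\tau(|A|)=0$. The nonzero eigenvalues of $A$ are the roots of $\lambda^2-\lambda+2/n^2$. Hence $\lambda_1(A)=1-2/n^2+O(n^{-4})$.

Second, when $\mu=0$, there need not be any nonzero solution that decays exponentially. Let
\[
A_\pm=\frac14\begin{bmatrix}3&\pm1\\\pm1&3\end{bmatrix},
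\]
and use $A_+$ and $A_-$ in alternating phases, with phase $j$ lasting $j!$ steps. Here $T=1$. The matrix $A_+$ preserves $x_1+x_2$ and halves $x_1-x_2$, while $A_-$ does the reverse. So all solutions tend to zero. By the end of phase $j$, however, the quantity preserved in that phase has been halved only $o(j!)$ times. Every nonzero solution therefore satisfies $\limsup_t\|x(t)\|^{1/t}=1$. In particular, the functional in Theorem \ref{rankone} cannot in general be chosen independently of $t$, since initial states in its kernel would decay exponentially.

Third, the mixing time cannot be replaced by the asymptotic rate of the unsigned process. The next proposition shows that \eqref{gap} fails, with any positive constant, if $\tau(P)$ is replaced by $|\lambda_2(P)|$.

\begin{proposition}\label{nogap}
For every $\eta>0$, there is a time-invariant Altafini model with a strongly connected graph, satisfying Assumption \ref{assume} with $\beta=1/8$, such that $\lambda_2(|A|)=1/2$ and $|\lambda_2(A)|>1-\eta$.
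\end{proposition}

{\bf Proof:}
Choose odd positive integers $h$ and $m$ with $m>2h(h+1)$. Let $Q$ be the transition matrix on the words $\{-1,1\}^m$ that deletes the first letter and appends a uniformly random letter. All entries of $Q^m$ are equal. Let $Q_+$ and $Q_-$ be the principal submatrices indexed by the words with positive and negative sums. Negating the words shows that these two matrices have the same Perron eigenvalue $\rho$.

We claim that $\rho\ge2^{-1/h}$. Start from the all-plus word, regarded as the end of a string of all-plus blocks of length $h$, and append $j$ random blocks of length $h$. With probability $2^{-j}$, all the new blocks have positive sum. Any $m$ consecutive letters consist of at least $m/h-2$ whole blocks and at most $2h$ other letters. On this event, their sum is thus at least $m/h-2-2h>0$. Hence $\|Q_+^{jh}\|\ge2^{-j}$ for all $j$, which proves the claim.

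Form a matrix $B$ by replacing each entry $q_{xy}$ of $Q$ with
\[
\frac{q_{xy}}2\begin{bmatrix}1&1\\1&1\end{bmatrix}
\qquad\text{or}\qquad
\frac{q_{xy}}2\begin{bmatrix}1&-1\\1&-1\end{bmatrix},
\]
according to whether the sums of the words $x$ and $y$ have equal or opposite signs. Put $A=(I+B)/2$. The diagonal of $B$ is nonnegative, so $|A|=(I+|B|)/2$, and Assumption \ref{assume} holds with $\beta=1/8$. All entries of the stochastic matrix $|B|^m$ are equal. Hence the graph is strongly connected, and every eigenvalue of $|A|$ other than the simple eigenvalue $1$ equals $1/2$.

On vectors that take equal values at the two copies of each word, $B$ acts as $Q_+\oplus Q_-$. Thus $(1+\rho)/2$ is an eigenvalue of $A$ of multiplicity at least two. It exceeds $1-\eta$ when $h$ is large.
\qed

\section{Conclusion}\label{ending}

Hajnal's inequality extends to the Altafini model once the spread is replaced by an area. Consequently, when the unsigned process has a finite mixing time, no choice of signs creates more than one slow mode, and the remaining modes decay on the unsigned time scale with constants independent of the number of agents. Two questions are left open. One is the optimal area factor for $0<\tau<1/2$. The other is the optimal constant in \eqref{gap} in the limit $\tau\to1$, where Proposition \ref{sharp} establishes sharpness for a single step only.

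\end{document}
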